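# How non-smooth can the distribution be? A sharp Hölder threshold for proximal Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how rough a penalty may be before proximal Langevin algorithms stop sampling from their target. We consider the forward-backward and semi-forward-backward schemes of Luu, Fadili and Chesneau, with a step-size proportional to the Moreau-Yosida parameter $\gamma$. They are consistent for all $\alpha$-Hölder penalties if and only if $\alpha>(5-\sqrt{17})/2\approx0.438$. Above this threshold, the worst-case error on the exponentially weighted aggregate has exact order $\gamma^{(5\alpha-\alpha^2-2)/(4-2\alpha)}$. Below it, for a generic penalty, every probability measure with a first moment is a cluster point of the invariant laws. The positive result needs no form of convexity, allows set-valued proximal mappings, and covers the $\ell_{1/2}$ and $\ell_{2/3}$ penalties.

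**Keywords** Langevin Monte-Carlo · Moreau envelope · Hölder penalties · Commutator estimates · Exponentially weighted aggregation

## 1 Introduction

### 1.1 Problem statement

Consider the density on $\mathbb R^p$
$$\mu(x)\propto\exp\big(-L(x)-H(D^\top x)\big),$$
where $L$ is a smooth loss, $D\in\mathbb R^{p\times q}$, and $H:\mathbb R^q\to\mathbb R$ is a penalty. Its mean is the exponentially weighted aggregate (EWA). To compute it, Luu et al (2021) use the Moreau envelope
$${}^\gamma H(u)=\min_y\Big\{H(y)+\frac{|u-y|^2}{2\gamma}\Big\}$$
and the corresponding minimizer $\operatorname{prox}_{\gamma H}(u)$. Their Langevin Monte-Carlo (LMC) algorithms take the form
$$X_{k+1}=X_k-\tfrac\delta2\,b(X_k)+\sqrt\delta\,Z_k,\qquad Z_k\ \text{iid}\ \mathcal N(0,\mathbf I_p),\tag{1}$$
with one of the drifts
$$\begin{aligned}
b(x)&=\gamma^{-1}\big(x-\operatorname{prox}_{\gamma H}(x-\gamma\nabla L(x))\big)&&\text{(FBLMC, }D=\mathbf I_p),\\
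b(x)&=\nabla L(x)+\gamma^{-1}D\big(D^\top x-\operatorname{prox}_{\gamma H}(D^\top x)\big)&&\text{(Semi-FBLMC).}
\end{aligned}$$

Their analysis has two halves. The smoothed density converges to $\mu$ as $\gamma\to0$, and the only regularity this needs is lower semicontinuity. The discretization is controlled for fixed $\gamma$, as $\delta\to0$, when the proximal mapping is locally Lipschitz. Yet (1) makes sense for far rougher penalties, and its natural step-size is of order $\gamma$: plain forward-backward splitting corresponds to $\delta=2\gamma$. We therefore ask:

*How much regularity of $H$ do these algorithms need when $\delta$ is proportional to $\gamma$?*

### 1.2 Contributions and relation to prior work

We answer this question on the Hölder scale, in every dimension, for a dissipative loss. The critical exponent is
$$\alpha_*=\frac{5-\sqrt{17}}2 .$$
Theorem 1 gives error and iteration bounds for $\alpha>\alpha_*$. Theorem 2 shows that the rate for the EWA is sharp, that consistency fails at $\alpha_*$, and that the output is arbitrary below $\alpha_*$. Both theorems also cover a range of smaller steps $\delta\asymp\gamma^s$.

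For convex penalties, Semi-FBLMC is the algorithm of Durmus et al (2018), for which Xin and Zhang (2026) prove a nearly first-order bias when $H$ is Lipschitz and $L$ is strongly convex. Renaud et al (2025) and Habring et al (2025) treat weakly convex penalties. Luu and Wang (2026) treat differences of convex functions, with constants that depend on the smoothing parameter. All these penalties are locally Lipschitz in the interior of their domain, whereas ours may be nowhere differentiable. Euler schemes for distributional drifts (De Angelis et al, 2022; Cagnotti, 2026) use a mollified drift of regularity above $-1/2$, which here means $\alpha>1/2$. We know of no earlier regularity threshold for proximal Langevin algorithms.

Several ideas come from elsewhere. Xin and Zhang (2026) also write stationarity through vector and matrix fluxes and conclude by Bochner's formula. Our commutator estimate is in the spirit of Constantin et al (1994). Kong and Tao (2020) showed that unresolved oscillations of an objective act as noise, and transport by a modulated temperature goes back to Büttiker (1987). We prescribe an envelope by sup-convolution as in Lasry and Lions (1986), and combine oscillations with Baire's theorem as in De Lellis and Székelyhidi (2009).

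### 1.3 Paper organization

Section 2 fixes the setting, and Section 3 studies envelopes of Hölder functions. Sections 4 and 5 contain the positive and negative results. Section 6 gives examples. All proofs are deferred to Section 7.

## 2 Notations and Preliminaries

**Functions and measures** We write $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\alpha$ and $d_zf(x)=f(x+z)-f(x)$. The divergence of a matrix field is taken row by row. Measures are identified with their densities, $T_\#$ is the push-forward by $T$, and $W_1$ is the Wasserstein distance. Recall that $|\operatorname{mean}(\nu)-\operatorname{mean}(\nu')|\le W_1(\nu,\nu')$. The symbol $\operatorname{prox}_{\gamma H}$ stands for any Borel selection of minimizers.

**Assumptions** Throughout, $\alpha\in\,]0,1[$ and $K>0$, and we assume the following.

- **(A.1)** $L\in C^3(\mathbb R^p)$ has a bounded Hessian, and $x\cdot\nabla L(x)\ge m_1|x|^2-m_2$ with $m_1>0$.
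- **(A.2)** $[H]_\alpha\le K$.
- **(A.3)** $h:=\delta/2=\tau\gamma^s$, where $\tau>0$ and $1\le s<2/(2-\alpha)$ are fixed.

Unless stated otherwise, constants $c,C>0$ depend only on $p,L,D,K,\alpha,\tau,s$, and $\gamma$ is small enough in terms of these.

**Scales** Set
$$r=\gamma^{\frac1{2-\alpha}},\quad \ell=\sqrt h,\quad G=r^{\alpha-1}=\frac r\gamma,\quad \Lambda=\ell^{\alpha-1},\quad g=\ell G,\quad \epsilon=\ell\Lambda .$$
Write $a\ll a'$ if $a/a'$ is at most a constant times a positive power of $\gamma$. Then (A.3) gives
$$r\ll\ell\ll\epsilon\ll g\ll1\ll\Lambda\ll G,\qquad g^2\le\tau r^\alpha\ll\epsilon,\qquad h\le\tau r.\tag{2}$$
The decisive quantity is
$$\eta=g^2\Lambda=\tau^{\frac{1+\alpha}2}\gamma^\kappa,\qquad\kappa=\frac{s(1+\alpha)}2-\frac{2(1-\alpha)}{2-\alpha}.\tag{3}$$
Heuristically, oscillations of $H$ at scale $r$ raise the temperature of the chain by $g^2$. This excess may vary at scale $\ell$, where $H$ has slopes of size $\Lambda$. Heating the rising slopes more than the falling ones then creates a drift of size $\eta$.

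**Langevin generators** Let $\nabla\Xi$ be Lipschitz, let $\nu\propto e^{-\Xi}$ be a probability density, and put $\mathcal A_\Xi=\Delta-\nabla\Xi\cdot\nabla$. We use four standard facts, in which $\varphi$ ranges over $C_c^\infty$.

- **(F.1)** If $|\nabla\Xi|\le C(1+|x|)$, and $x\cdot\nabla\Xi\ge c|x|$ for $|x|\ge C$, then $\nu$ has a Poincaré constant bounded in terms of $p,c,C$ (Bakry et al, 2008, Theorem 1.4 and Corollary 1.6). Adding a bounded function $f$ to $\Xi$ multiplies this constant by at most $e^{2\|f\|_\infty}$.
- **(F.2)** Bochner's formula: $\int|\nabla^2\varphi|^2\nu=\int\big((\mathcal A_\Xi\varphi)^2-\nabla^2\Xi(\nabla\varphi,\nabla\varphi)\big)\nu$.
- **(F.3)** $\nu$ is the only probability measure annihilating every $\mathcal A_\Xi\varphi$. Indeed, such a measure is invariant for the non-degenerate diffusion generated by $\mathcal A_\Xi$ (Ethier and Kurtz, 1986, Theorem 4.9.17).
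- **(F.4)** If $\Xi\in C^3$, any $f\in L^2(\nu)$ orthogonal to every $\mathcal A_\Xi\varphi$ is constant. Indeed, $f\in H^1_{\rm loc}$ by elliptic regularity, and $\int\zeta^2|\nabla f|^2\nu\le4\int|\nabla\zeta|^2f^2\nu$ for all cutoffs $\zeta$.

## 3 Moreau-Yosida regularization of Hölder penalties

**Lemma 1** *The minimum defining ${}^\gamma H$ is attained, and $|u-\operatorname{prox}_{\gamma H}(u)|\le Cr$. Moreover, $0\le H-{}^\gamma H\le Cr^\alpha$, $[{}^\gamma H]_\alpha\le K$, and ${}^\gamma H$ is $CG$-Lipschitz.*

Let $A=D^\top$ for Semi-FBLMC and $A=\mathrm{Id}-\gamma\nabla L$ for FBLMC. The next lemma lets us treat the two algorithms together.

**Lemma 2** *Almost everywhere, $b=\nabla F+\nabla U+b_0$, where $|b_0|\le Cr$ and*

1. *$F\in C^2$, $\min F=0$, $|\nabla F(0)|+|\nabla^2F|\le C$ and $x\cdot\nabla F\ge c|x|^2-C$;*
2. *$|U|\le C$, $[U]_\alpha\le C$, and $U$ is $CG$-Lipschitz;*
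3. *$\mu\propto e^{-V^*}$ with $|V^*-F-U|\le Cr^\alpha(1+|x|)$.*

*The chain (1) has a unique invariant law $\pi_\gamma$, to which it converges in total variation. Its ergodic average converges almost surely to $\operatorname{mean}(\pi_\gamma)$.*

Property 1 implies
$$c|x|^2-C\le F\le C(1+|x|^2),\qquad cF-C\le|\nabla F|^2\le CF.\tag{4}$$

For the negative results we take $D=\mathbf I_p$ and work in
$$\mathcal H=\{H:\mathbb R^p\to\mathbb R\ :\ \|H\|_\infty\le K,\ [H]_\alpha\le K\},$$
which is complete for the uniform distance. We then write $\mu^H$ and $\pi_\gamma^H$.

**Lemma 3** *Let $\widetilde H\in\mathcal H\cap C^2$ have a Hessian of spectral norm at most $1/(2\gamma)$. Set $H^\sharp(y)=\max_u\{\widetilde H(u)-|u-y|^2/(2\gamma)\}$. Then*
$$H^\sharp\in\mathcal H,\qquad\|H^\sharp-\widetilde H\|_\infty\le Cr^\alpha,\qquad\operatorname{prox}_{\gamma H^\sharp}=\mathrm{Id}-\gamma\nabla\widetilde H.$$
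*For this $\gamma$, the map $H\in\mathcal H\mapsto\pi^H_\gamma$ is $W_1$-continuous at $H^\sharp$.*

## 4 Consistency above the threshold

### 4.1 Localization

Let $P$ be the transition kernel of (1). Put $T_u=\mathrm{Id}-uhb$ for $u\in[0,1]$, and $T=T_1$.

**Lemma 4** *Let $X_0$ be uniform on the unit ball. There is a constant $C_0$ such that $\pi_\gamma$ and the laws of all $X_k$ have densities satisfying*
$$\rho\le\exp\big(C_0\Lambda^2-\tfrac23F\big).\tag{5}$$

Let $R=C_1\Lambda$. Define $\chi(t)=t$ for $t\le R^2$ and $\chi(t)=2R\sqrt t-R^2$ otherwise. Set
$$\Phi=\chi\circ F,\qquad V=\Phi+U,\qquad\|f\|^2=\int|f|^2e^\Phi .$$
By (4), we have $c|x|-C\le\Phi\le F$, $|\nabla\Phi|\le C\Lambda$ and $|\nabla^2\Phi|\le C$. Also, (F.1) applies to $\Phi$ with uniform constants. It follows that
$$\int(1+|x|)|f|\le C\|f\|,\qquad\|f(\cdot+z)\|\le e^{|z|/(8\ell)}\|f\|,\tag{6}$$
$$|\nabla V|\le CG,\qquad|d_zV|\le C\epsilon(1+|z|/\ell).\tag{7}$$
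Under (5), $\|(1+F)\mathbf 1_{F>R^2}\,\rho\|^2\le Ce^{2C_0\Lambda^2-R^2/6}$. We fix $C_1$ so large that every probability density satisfying (5) obeys
$$\|(1+F)\mathbf 1_{F>R^2}\,\rho\|\le h\le Ch\|\rho\|.\tag{8}$$

### 4.2 The effective potential

Call a kernel $\Gamma$ *admissible* if $|\Gamma(z)|\le C\ell^{-p}e^{-|z|/(2\ell)}$. Define an even kernel $B$ of integral one by its Fourier transform
$$\widehat B(\xi)=\frac{h|\xi|^2}{e^{h|\xi|^2}-1}.$$

**Lemma 5** *The kernels $B$, $\ell\nabla B$ and $B*B$ are admissible. For admissible $\Gamma$ and $u\in[0,1]$, we have $\|\Gamma*(T_u)_\#f\|\le C\|f\|$.*

Put $\overline V=B*V$ and $\bar\mu\propto e^{-\overline V}$. The function $\overline V$ is smooth, and (7) gives
$$|\overline V-V|\le C\epsilon,\qquad|\nabla\overline V|\le C\Lambda.\tag{9}$$
Hence $ce^{-\Phi}\le\bar\mu\le Ce^{-\Phi}$, and $\bar\mu$ has Poincaré constant at most $C$. Our main estimate is the following.

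**Proposition 1** *Let $\rho,\rho_0$ be probability densities satisfying (5), with $\rho=((1-t)\rho+t\rho_0)P$ for some $t\in[0,1]$. Then*
$$\|\rho-\bar\mu\|\le C(\eta+r)\|\rho\|+C\,\frac th\,\|\rho_0-\rho\|.$$

**Lemma 6** *We have $\|\bar\mu-\mu\|_{\rm TV}\le C\epsilon$ and $W_1(\bar\mu,\mu)\le Cr^\alpha$.*

**Theorem 1** *Assume (A.1)-(A.3) and $\kappa>0$. For both algorithms,*
$$W_1(\pi_\gamma,\mu)\le C\big(\gamma^\kappa+\gamma^{\frac\alpha{2-\alpha}}\big),\qquad\|\pi_\gamma-\mu\|_{\rm TV}\le C\big(\gamma^\kappa+\delta^{\alpha/2}\big).$$
*Moreover, there is a constant $c_0>0$ with the following property. Let $X_0$ be uniform on the unit ball. Let $N_n$ be a sum of $n$ independent geometric variables on $\{1,2,\dots\}$ of mean $1/(c_0h)$, independent of the chain. Then the law of $X_{N_n}$ satisfies the same bounds with an additional term $C2^{-n}$.*

The stated accuracy is thus reached in $O(\delta^{-1}\log(1/\gamma))$ iterations on average.

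## 5 Sharpness and failure below the threshold

### 5.1 A two-scale penalty

Let $D=\mathbf I_p$. Let $\mathcal H_0$ consist of the smooth functions $H_0$ with bounded derivatives, $\|H_0\|_\infty<K$ and $[H_0]_\alpha<K$. Mollifying and shrinking shows that $\mathcal H_0$ is dense in $\mathcal H$.

Fix $H_0\in\mathcal H_0$, $\Psi\in C_c^\infty$, and a smooth compactly supported $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ on the support of $\Psi$. Constants in this subsection may depend on these choices. Put
$$L_0=L+H_0,\qquad\mu_0=\mu^{H_0},\qquad a=\min\{1/4,\,K/(24p)\}.$$
Let $\lambda=\lambda(\gamma)\in\,]0,1]$ satisfy $\lambda\|\nabla\Psi\|_\infty\le1$. With $\mathsf c_j=\cos(x_j/\ell)$ and $\mathsf s_j=\sin(x_j/\ell)$, define a slow and a fast oscillation by
$$S_1=a\lambda\epsilon\sum_{j=1}^p\partial_j\Psi\,\mathsf s_j,\qquad S_2=ar^\alpha\zeta\sum_{j=1}^p\sqrt{2+\mathsf c_j}\,\sin(x_j/r).$$

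**Lemma 7** *For small $\gamma$, Lemma 3 applies to $\widetilde H=H_0+(S_1+S_2)\circ A^{-1}$. The resulting penalty $H_\gamma:=H^\sharp$ tends uniformly to $H_0$, and $W_1(\mu^{H_\gamma},\mu_0)\le Cr^\alpha$. Its drift is*
$$b=\nabla L_0+\nabla S_1+\nabla S_2+O\big(r(1+|x|)\big).\tag{10}$$

The perturbation therefore disappears from the target as $\gamma\to0$. The chain, however, acquires an extra drift.

**Proposition 2** *Let $\rho=\pi_\gamma^{H_\gamma}$ and $\vartheta=a^3\lambda\eta/(8(e-1))$. Then $\int|x|^2\rho\le C$ and, for every $\varphi\in C_c^\infty$,*
$$\int\big(\mathcal A_{L_0}\varphi+\vartheta\,\nabla\Psi\cdot\nabla\varphi\big)\rho=o(\vartheta)+O(r^\alpha)\qquad(\gamma\to0).$$

### 5.2 Generic penalties

A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal H$. Such a set is dense by Baire's theorem. In the next statement, the penalty does not depend on $\gamma$.

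**Theorem 2** *Assume (A.1), (A.3) and $D=\mathbf I_p$. For both algorithms, the following holds for generic $H\in\mathcal H$.*

1. *If $\kappa<0$, every probability measure with a finite first moment is the $W_1$-limit of $\pi_{\gamma_n}^H$ along some sequence $\gamma_n\to0$.*
2. *If $0\le\kappa<\alpha/(2-\alpha)$, then*
$$\limsup_{\gamma\to0}\ \gamma^{-\kappa}\,\big|\operatorname{mean}(\pi^H_\gamma)-\operatorname{mean}(\mu^H)\big|\ge c>0.$$

For $s=1$, formula (3) reads
$$\kappa=\frac{\alpha}{2-\alpha}-\frac{1-\alpha}2=\frac{5\alpha-\alpha^2-2}{4-2\alpha},$$
which has the sign of $\alpha-\alpha_*$. Theorems 1 and 2 thus answer our question.

**Corollary 1** *Assume (A.1) and $D=\mathbf I_p$, and fix the ratio $\delta/\gamma$. Then $\pi_\gamma\to\mu$ in $W_1$ for every $\alpha$-Hölder penalty if and only if $\alpha>\alpha_*$. In that case the error on the EWA is $O(\gamma^{(5\alpha-\alpha^2-2)/(4-2\alpha)})$, and $O$ cannot be replaced by $o$.*

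**Remark 1** For $1/3<\alpha\le\alpha_*$, smaller steps restore consistency. Within (A.3), this happens exactly when
$$s>\frac{4(1-\alpha)}{(1+\alpha)(2-\alpha)}.$$
For $\alpha\le1/3$, no step allowed by (A.3) works. We do not treat steps below that range, nor the dependence of the constants on the dimension.

## 6 Applications to penalties in statistics

Assumption (A.1) holds for a quadratic loss with an injective design or a ridge term. Consider the analysis group bridge penalty, for which $H(u)$ is a positive multiple of $\sum_l|u_{\mathcal G_l}|^\alpha$. It satisfies (A.2) by subadditivity of $t\mapsto t^\alpha$. It is not locally Lipschitz, so it is neither weakly convex nor a difference of finite convex functions.

With $\delta\asymp\gamma$, Theorem 1 bounds both the $W_1$ and total variation errors by $O(\gamma^{1/12})$ for $\ell_{1/2}$, and by $O(\gamma^{1/3})$ for $\ell_{2/3}$. Taking $D^\top$ to be a discrete gradient covers the corresponding non-convex total variation priors. These rates hold over a whole Hölder class, and we do not claim that they are optimal for these particular penalties.

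## 7 Proofs

**Proof of Lemma 1** The minimum is attained because $H$ is continuous and grows sublinearly. A minimizer $y$ satisfies
$$|u-y|^2/(2\gamma)\le H(u)-H(y)\le K|u-y|^\alpha.$$
This gives $|u-y|\le Cr$ and $0\le H-{}^\gamma H\le Cr^\alpha$. The formula ${}^\gamma H=\inf_z\{H(\cdot+z)+|z|^2/(2\gamma)\}$ gives the Hölder bound. Using $y$ as a competitor at $u'$ yields
$${}^\gamma H(u')-{}^\gamma H(u)\le CG|u'-u|+|u'-u|^2/(2\gamma).$$
Subdividing the segment $[u,u']$ removes the last term. □

**Proof of Lemma 2** The function $U_0={}^\gamma H\circ A$ is $CG$-Lipschitz, and $[U_0]_\alpha\le C$. Let $U_0$ be differentiable at $x$, and let $y=\operatorname{prox}_{\gamma H}(Ax)$. The function $H(y)+|A(\cdot)-y|^2/(2\gamma)$ touches $U_0$ from above at $x$, so
$$\nabla U_0(x)=\gamma^{-1}A'(x)^\top(Ax-y).$$
Thus $b=\nabla L+\nabla U_0+b_0$, with $b_0=0$ for Semi-FBLMC and $b_0=\nabla^2L(x)(Ax-y)$ for FBLMC.

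Fix a smooth compactly supported mollifier $\phi$. Put $U=U_0-\phi*U_0$, and let $F$ be $L+\phi*U_0$ minus its minimum. The Hölder bound controls $U$ and the first two derivatives of $\phi*U_0$, which proves 1 and 2. Claim 3 follows from Lemma 1 and, for FBLMC, from $|H(Ax)-H(x)|\le K\gamma^\alpha|\nabla L(x)|^\alpha$.

Finally, $|b-\nabla L|\le CG$ everywhere, so $P|x|^2\le(1-m_1h)|x|^2+C$. The transition density is bounded below on compact sets. The ergodic claims follow from Meyn and Tweedie (2009, Theorems 15.0.1 and 17.0.1). □

**Proof of Lemma 3** Since $-H^\sharp={}^\gamma(-\widetilde H)$ and $\widetilde H\le H^\sharp\le\sup\widetilde H$, Lemma 1 gives the first two claims. The function $u\mapsto\widetilde H(u)-|u-y|^2/(2\gamma)$ is concave with a $3/(2\gamma)$-Lipschitz gradient. With $y_u=u-\gamma\nabla\widetilde H(u)$, it follows that
$$H^\sharp(y)+\frac{|u-y|^2}{2\gamma}-\widetilde H(u)\ge\frac{|y-y_u|^2}{3\gamma},$$
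and that the left side vanishes at $y=y_u$. Hence $|\operatorname{prox}_{\gamma H}(u)-y_u|^2\le6\gamma\|H-H^\sharp\|_\infty$ for every $H\in\mathcal H$.

As $H\to H^\sharp$, the drifts therefore converge uniformly to the continuous drift of $H^\sharp$. The laws $\pi_\gamma^H$ have bounded second moments by the previous proof, and each weak cluster point is invariant for the limiting chain. Uniqueness of the invariant law concludes. □

**Proof of Lemma 4** The chain $Y_k=T(X_k)$ moves from $y$ to $T(y+\xi)$, where $\xi\sim\mathcal N(0,2h\mathbf I_p)$. Put $v=\nabla F(y)$. Almost surely,
$$T(y+\xi)-y=\xi-hv-h\nabla U(y+\xi)+O(h|\xi|+hr).$$
Set $\Omega=v\cdot\xi-hv\cdot\nabla U(y+\xi)$. Since $h^2G^2\le h$, Taylor's formula gives
$$F(T(y+\xi))\le F(y)+\Omega-(1-o(1))h|v|^2+C|\xi|^2+Ch.$$

For every $y'$, Gaussian integration by parts gives
$$|\mathbb E\nabla U(y'+\xi)|=|\mathbb E[\xi\,d_\xi U(y')]|/(2h)\le C\Lambda.$$
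We absorb the factor $e^{\frac9{10}v\cdot\xi}$ by shifting the mean of $\xi$, and apply Hoeffding's lemma to the term $hv\cdot\nabla U$, which is bounded by $Ch|v|G$. This yields
$$\log\mathbb Ee^{\frac9{10}\Omega}\le\tfrac{81}{100}h|v|^2+Ch|v|\Lambda+Chg^2|v|^2.$$
Now use Hölder's inequality with exponents $6/5$ and $6$. Since $\frac56\cdot\frac{81}{100}<\frac34$, (4) shows that $\mathcal V=e^{3F/4}$ satisfies
$$\mathbb E\,\mathcal V(T(y+\xi))\le\mathcal V(y)\,e^{h(C\Lambda^2-cF(y))}\le e^{-h}\mathcal V(y)+e^{C'\Lambda^2}.$$
The last step distinguishes whether or not $cF(y)\ge C\Lambda^2+1$. Powers of $1/h$ are absorbed by $e^{\Lambda^2}$, so $\sup_k\mathbb E\mathcal V(Y_k)\le e^{C\Lambda^2}$.

By (4), $\frac23F(x)\le\frac34F(y)+C|x-y|^2$. Hence the density of $X_{k+1}=Y_k+\xi$ is at most $Ch^{-p/2}e^{-2F/3}\,\mathbb E\mathcal V(Y_k)$. This proves (5) for $k\ge1$, and the case $k=0$ is clear. The bound passes to the total variation limit $\pi_\gamma$. □

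**Proof of Lemma 5** The function $\xi\mapsto\xi\cdot\xi/(e^{\xi\cdot\xi}-1)$ is holomorphic for $|\operatorname{Im}\xi|<\sqrt\pi$, with Gaussian decay on $|\operatorname{Im}\xi|\le1$. Shifting the contour gives $|B|+\ell|\nabla B|\le C\ell^{-p}e^{-|z|/\ell}$, and the first claim follows.

Since $b=\nabla F+O(G)$, Taylor's formula gives $F\circ T_u\le F+Cg^2$. As $\chi$ is increasing and 1-Lipschitz, $\Phi\circ T_u\le\Phi+C$. Also $|T_ux-x+uh\nabla F(x)|\le ChG\le\ell$. Together with $|\nabla\Phi|\le C\Lambda\ll1/\ell$, this gives
$$|\Gamma(y-T_ux)|\,e^{(\Phi(y)-\Phi(x))/2}\le C\ell^{-p}\exp\Big(-\frac{|y-x+uh\nabla F(x)|}{4\ell}\Big).$$
The map $\mathrm{Id}-uh\nabla F$ is a diffeomorphism with Jacobian at least $1/2$. The right side thus has bounded integrals in $x$ and in $y$, and Schur's test concludes. □

**Proof of Proposition 1** The density $\rho$ is the Gaussian convolution of $T_\#((1-t)\rho+t\rho_0)$. It is therefore smooth with bounded derivatives, and $\|\nabla\rho\|<\infty$ by Lemma 5.

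*Step 1: an exact equation.* In Fourier variables,
$$e^{h|\xi|^2}\widehat\rho=\widehat{T_\#\rho}+t\,\widehat{T_\#(\rho_0-\rho)}.$$
Taylor's formula for $e^{ih\xi\cdot b}$ gives
$$\widehat{T_\#\rho}=\widehat\rho+ih\,\xi\cdot\widehat{\rho b}-h^2\,\xi^\top\widehat M\xi,\qquad M=\int_0^1(1-u)\,(T_u)_\#(\rho\,b\otimes b)\,du.$$
Subtracting $\widehat\rho$ and multiplying by $\widehat B/h$, we obtain
$$\operatorname{div}\big(J+Q+\operatorname{div}\Sigma_0+E_0\big)=-\sigma,\tag{11}$$
where
$$J=\nabla\rho+\rho\nabla\overline V,\qquad Q=B*(\rho\nabla V)-\rho\nabla\overline V,\qquad\Sigma_0=hB*M,$$
$$E_0=B*\big(\rho(b-\nabla V)\big),\qquad\sigma=\tfrac th\,B*T_\#(\rho_0-\rho).$$
Note that $\int\sigma=0$ and $|b-\nabla V|\le Cr+C\sqrt F\,\mathbf 1_{F>R^2}$. Lemma 5 and (8) give
$$\|\Sigma_0\|+\ell\|\operatorname{div}\Sigma_0\|\le Cg^2\|\rho\|,\qquad\|E_0\|\le Cr\|\rho\|,\qquad\|\sigma\|\le C\tfrac th\|\rho_0-\rho\|.\tag{12}$$

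*Step 2: a first bound on $J$.* For $f(x,z)$ with $f(x,0)=0$, set
$$\mathcal I[f](x)=\int B(z)f(x,z)\nabla V(x+z)\,dz=-\int\nabla_z\big(B(z)f(x,z)\big)\,d_zV(x)\,dz.$$
We bound $f$ by integrating $\nabla_zf$ along $[0,z]$, and use (7). This shows that
$$\|\nabla_zf(\cdot,z)\|\le N\Big(1+\frac{|z|}\ell\Big)e^{|z|/(8\ell)}\ \text{ for all }z\quad\Longrightarrow\quad\|\mathcal I[f]\|\le C\epsilon N.\tag{13}$$
Since $Q=\mathcal I[d_z\rho]$, (6) and (13) give $\|Q\|\le C\epsilon\|\nabla\rho\|$.

Test (11) with $\rho/\bar\mu$. This function has gradient $J/\bar\mu$ and belongs to $H^1(\bar\mu)$, in which $C_c^\infty$ is dense. Using the Poincaré inequality for the term in $\sigma$, we get
$$\|J\|\le C\big(\epsilon\|\nabla\rho\|+(g^2/\ell+r)\|\rho\|+\|\sigma\|\big).$$
By (9), $\|\nabla\rho\|\le\|J\|+C\Lambda\|\rho\|$. By (2), $\max\{r,\epsilon\Lambda\}\le g^2/\ell\le\Lambda$. After absorbing $C\epsilon\|J\|$, we find
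$$\|J\|\le C\Big(\frac{g^2}\ell\|\rho\|+\|\sigma\|\Big),\qquad\|\nabla\rho\|\le C\big(\Lambda\|\rho\|+\|\sigma\|\big).\tag{14}$$

*Step 3: the main part of $Q$ is a divergence.* Write $Q=\mathcal I[f]-\rho\beta$, where
$$f(x,z)=d_z\rho(x)+\rho(x)\,d_z\overline V(x),\qquad\beta=\mathcal I[d_z\overline V].$$
We have $\nabla_zf=J(x+z)-d_z\rho(x)\nabla\overline V(x+z)$. Thus (13) applies with $N=C(\|J\|+\epsilon\|\nabla\rho\|)$. Since $\epsilon g^2/\ell=\eta$, (14) gives
$$\|\mathcal I[f]\|\le C(\eta\|\rho\|+\|\sigma\|).\tag{15}$$

Write $v\equiv v'$ if $v-v'$ is the distributional divergence of a matrix field bounded by $C\epsilon g$. We claim that $\beta\equiv0$. Any bounded vector field satisfies
$$v(x)-v(x-z)=\operatorname{div}\int_0^1v(x-uz)\otimes z\,du.$$
Hence, if $\Gamma$ is admissible and $|v_z|\le C\epsilon G(1+|z|/\ell)$,
$$\int\Gamma(z)v_z(x)\,dz\equiv\int\Gamma(z)v_z(x-z)\,dz.\tag{16}$$
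Applying (16) with the kernel $B$ gives $\beta\equiv\beta_1:=(\overline V-B*\overline V)\nabla V$. The kernel $\Gamma=B-B*B$ is even and has integral zero. A second use of (16), followed by $z\mapsto-z$, gives
$$\beta_1=\int\Gamma(z)\,d_zV(x)\,\nabla V(x)\,dz\equiv-\int\Gamma(z)\,d_zV(x)\,\nabla V(x+z)\,dz.$$
Averaging these two expressions, we get
$$\beta_1\equiv-\tfrac14\nabla\int\Gamma(z)(d_zV)^2\,dz\equiv0,$$
because the last integral is $O(\epsilon^2)$. This proves the claim.

So $\beta=\operatorname{div}\Theta$ with $|\Theta|\le Cg^2$, and $\rho\beta=\operatorname{div}(\rho\Theta)-\Theta\nabla\rho$. Put $\Sigma=\Sigma_0-\rho\Theta$ and $E=E_0+\mathcal I[f]+\Theta\nabla\rho$. From (11), (12), (14) and (15),
$$\operatorname{div}(J+\operatorname{div}\Sigma+E)=-\sigma,\qquad\|\Sigma\|\le Cg^2\|\rho\|,\qquad\|E\|\le C\big((\eta+r)\|\rho\|+\|\sigma\|\big).\tag{17}$$

*Step 4: duality.* Let $\|\cdot\|_*$ be the norm of $L^2(\bar\mu)$, and let $\varphi\in C_c^\infty$. The Poincaré inequality gives $\|\nabla\varphi\|_*\le C\|\mathcal A_{\overline V}\varphi\|_*$. We apply (F.2) to $\Phi$, whose Hessian is bounded, and use $|\nabla\overline V-\nabla\Phi|\le C\Lambda$:
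$$\|\nabla^2\varphi\|_*\le C\big(\|\mathcal A_\Phi\varphi\|_*+\|\nabla\varphi\|_*\big)\le C\Lambda\|\mathcal A_{\overline V}\varphi\|_*.$$
By (17),
$$\int(\rho-\bar\mu)\,\mathcal A_{\overline V}\varphi=-\int J\cdot\nabla\varphi=\int\big(E\cdot\nabla\varphi-\Sigma:\nabla^2\varphi-\sigma\varphi\big).$$
The right side is at most $C(\|E\|+\Lambda\|\Sigma\|+\|\sigma\|)\,\|\mathcal A_{\overline V}\varphi\|_*$ in absolute value. By (F.4), the functions $\mathcal A_{\overline V}\varphi$ are dense among the centered elements of $L^2(\bar\mu)$. Since $\Lambda g^2=\eta$, the result follows from (12) and (17). □

**Proof of Lemma 6** We have $V=F+U$ on $\{\Phi\le R^2\}$. With Lemma 2, this gives
$$\int(1+|x|)\,|e^{-V}-e^{-V^*}|\le C(r^\alpha+e^{-R^2/2})\le Cr^\alpha.$$
All normalizing constants lie in $[c,C]$, so the total variation bound follows from (9).

Next let $\psi$ be 1-Lipschitz with $|\psi(0)|\le1$, and put $f=\psi e^{-\overline V}$. By (9) and the evenness of $B$,
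$$\int\psi\,(e^{-V}-e^{-\overline V})=\int f\,(\overline V-V)+O(\epsilon^2)=-\frac12\iint B(z)\,d_zf\,d_zV\,dx\,dz+O(\epsilon^2).$$
Since $\|d_zf\|_{L^1}\le C\Lambda|z|$, (7) shows that this is $O(\epsilon^2)$. Finally, $\epsilon^2\le Cr^\alpha$ by (2). □

**Proof of Theorem 1** As $\eta+r\to0$ and $\|\bar\mu\|\le C$, Proposition 1 with $t=0$ gives
$$\|\pi_\gamma-\bar\mu\|\le C(\eta+r).\tag{18}$$
Let $\rho_n$ be the law of $X_{N_n}$. It satisfies (5), and $\rho_n=((1-t)\rho_n+t\rho_{n-1})P$ with $t=c_0h$. For $c_0$ small, Proposition 1 yields
$$\|\rho_n-\bar\mu\|\le\tfrac12\|\rho_{n-1}-\bar\mu\|+C(\eta+r).$$
Since $\|\rho_0\|\le C$, we get $\|\rho_n-\bar\mu\|\le C(2^{-n}+\eta+r)$. We conclude by (6) and Lemma 6. □

**Proof of Lemma 7** The map $A$ is a $C^2$ diffeomorphism with $A'=\mathbf I_p+O(\gamma)$. On bounded sets, $A^{-1}-\mathrm{Id}$ is $O(\gamma)$ in $C^2$. Since $r^{\alpha-2}=1/\gamma$ and $r\ll\ell$, the Hessian of $\widetilde H$ has norm at most $(a\sqrt3+o(1))/\gamma\le1/(2\gamma)$.

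Apply the inequality $[f]_\alpha\le(2\|f\|_\infty)^{1-\alpha}\|\nabla f\|_\infty^\alpha$ to $S_1$ and $S_2$ separately. It gives $[\widetilde H-H_0]_\alpha\le12pa\le K/2$. As $H_0$ is Lipschitz, its Hölder quotients are at most $K/2$ at distances below some fixed $d>0$. At larger distances, those of $\widetilde H$ are at most
$$[H_0]_\alpha+2d^{-\alpha}\|\widetilde H-H_0\|_\infty\le K,$$
because $\widetilde H\to H_0$ uniformly. Hence $\widetilde H\in\mathcal H$.

Lemma 3 gives $b=\nabla L+(\nabla\widetilde H)\circ A$. Then (10) follows from the chain rule and $\gamma G=r$. Also $H_\gamma=H_0+S_1+O(r^\alpha)$, so that
$$e^{-L-H_\gamma}=e^{-L_0}\big(1-S_1+O(r^\alpha)\big).$$
For 1-Lipschitz $\psi$ with $|\psi(0)|\le1$, one integration by parts gives $\int\psi S_1e^{-L_0}=O(\epsilon\ell)=O(r^\alpha)$. This proves the $W_1$ bound. □

**Proof of Proposition 2** Write $\langle f\rangle=\int f\rho$ and $b'=b-\nabla S_2$.

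*Step 1: moments.* Let $\zeta$ be supported in $\{|x|\le R_0\}$, and put $\phi=(|x|-R_0)_+^2$. Its gradient is 2-Lipschitz and vanishes on the supports of $S_1$ and $S_2$. Stationarity gives
$$\langle b\cdot\nabla\phi\rangle\le h\langle|b|^2\rangle+2p.$$
By (10), $b\cdot\nabla\phi\ge c|x|^2-C$ and $h|b|^2\le C(g^2+h|x|^2)$. Thus $\langle|x|^2\rangle\le C$ and $\langle|b'|\rangle\le C\Lambda$. Lemma 4 gives $\langle|x|^3\rangle\le C\Lambda^3$, hence $\langle|b|^3\rangle\le CG^3$.

*Step 2: fast oscillations.* Call $f$ *slow* if $\|\nabla^kf\|_\infty\le C_k\ell^{-k}$ for all $k\ge0$. As $\rho$ is a Gaussian convolution, $\|\nabla^k\rho\|_{L^1}\le C_k\ell^{-k}$. For slow $f$, repeated integration by parts and $r\ll\ell$ give
$$\langle fe^{inx_j/r}\rangle=O(\gamma^N)\quad(n=\pm1,\pm2),\qquad\langle f\nabla S_2\rangle=O(\gamma^N),\tag{19}$$
for every $N$.

If $|f_0|\le C$, then $f=e^{h\Delta}f_0$ is slow, and stationarity reads $\langle f_0\rangle=\langle f(x-hb)\rangle$. By Taylor's formula and (19),
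$$\langle f_0\rangle=\langle f\rangle-h\langle b'\cdot\nabla f\rangle+\tfrac{h^2}2\langle\nabla^2f(b,b)\rangle+O(g^3).\tag{20}$$

*Step 3: slow oscillations.* Take $f_0=\psi e^{inx_j/\ell}$, with $\psi$ bounded and Lipschitz and $n\in\{1,2\}$. Then $f=e^{-n^2}f_0+O(\ell)$, and the last three terms of (20) are $O(\epsilon+g^2)$. Hence
$$\langle\psi e^{inx_j/\ell}\rangle=O(\epsilon).\tag{21}$$

We now refine this for $f_0=\psi\mathsf c_j$ with $\psi\in C_c^\infty$. Expanding $\psi$ under the Gaussian integral gives
$$e^{h\Delta}(\psi e^{ix_j/\ell})=e^{-1}e^{ix_j/\ell}\big(\psi+2i\ell\,\partial_j\psi+O(\ell^2)\big),$$
where the remainder is $O(\ell^2)$ in $C^2$. With $\mathbf e_j$ the $j$-th basis vector, it follows that
$$\begin{aligned}
e\,f&=\psi\mathsf c_j-2\ell\,\partial_j\psi\,\mathsf s_j+O(\ell^2),\\
e\,\ell\nabla f&=-\psi\mathsf s_j\mathbf e_j+O(\ell),\\
e\,\ell^2\nabla^2f&=-\psi\mathsf c_j\,\mathbf e_j\otimes\mathbf e_j+O(\ell).
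\end{aligned}$$
We multiply (20) by $e$ and evaluate its three main terms.

- By (21), the first equals $\langle\psi\mathsf c_j\rangle+O(\ell\epsilon)$.
- The second equals $\ell\langle\psi\mathsf s_jb'_j\rangle+O(\ell\epsilon)$. On the support of $\psi$, we have $b_j'=\partial_jL_0+a\lambda\Lambda\,\partial_j\Psi\,\mathsf c_j+O(\epsilon)$. Since $2\mathsf s_j\mathsf c_j=\sin(2x_j/\ell)$, (21) shows that this term is $O(\epsilon^2)$.
- The third equals $-\frac h2\langle\psi\mathsf c_jb_j^2\rangle+O(\ell g^2)$. On the support of $\psi$, we have $b_j=aG\zeta\sqrt{2+\mathsf c_j}\cos(x_j/r)+O(\Lambda)$. By (19) and then (21), this term is
$$-\frac{a^2g^2}4\big\langle\psi\zeta^2(2\mathsf c_j+\mathsf c_j^2)\big\rangle+O(\epsilon g)=-\frac{a^2g^2}8\langle\psi\zeta^2\rangle+O(\epsilon g).$$

As $\epsilon\ll g\ll1$, we obtain
$$\langle\psi\mathsf c_j\rangle=-\frac{a^2g^2}{8(e-1)}\langle\psi\zeta^2\rangle+o(g^2).\tag{22}$$

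*Step 4: the macroscopic equation.* Let $f=e^{h\Delta}\varphi$. Its derivatives are bounded uniformly in $\gamma$, and $f=\varphi+h\Delta\varphi+O(h^2)$ in $C^1$. Expand $\langle\varphi\rangle=\langle f(x-hb)\rangle$ to first order and divide by $h$. By (10) and (19),
$$\langle\mathcal A_{L_0}\varphi\rangle=\langle\nabla S_1\cdot\nabla\varphi\rangle+O(g^2+r).$$
By (21) and (22),
$$\langle\nabla S_1\cdot\nabla\varphi\rangle=a\lambda\Lambda\sum_j\langle\partial_j\Psi\,\partial_j\varphi\,\mathsf c_j\rangle+O(\epsilon^2)=-\vartheta\langle\nabla\Psi\cdot\nabla\varphi\rangle+o(\vartheta)+O(\epsilon^2).$$
Since $\epsilon^2+g^2+r\le Cr^\alpha$, the proof is complete. □

**Proof of Theorem 2** Fix $H_0\in\mathcal H_0$. If $\vartheta$ does not depend on $\gamma$, then Proposition 2, including its moment bound, and (F.3) show that
$$\pi_\gamma^{H_\gamma}\longrightarrow\frac{e^{\vartheta\Psi}\mu_0}{\int e^{\vartheta\Psi}\mu_0}\quad\text{in }W_1.\tag{23}$$

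*Claim 1.* Here $\eta\to\infty$. For every $\Psi$, we may therefore choose $\lambda\to0$ so that $\vartheta=1$. The limits in (23) are then $W_1$-dense. Indeed, take $\Psi=\log(1+nf)$ with $0\le f\in C_c^\infty$, $f\ne0$, and let $n\to\infty$. This approximates the law proportional to $f\mu_0$, and such laws approximate every finitely supported one.

For $\nu$ in a countable $W_1$-dense set and $n\ge1$, let $\mathcal O_{\nu,n}$ be the interior of
$$\{H\in\mathcal H\ :\ W_1(\pi_\gamma^H,\nu)<1/n\ \text{ for some }\gamma<1/n\}.$$
For a suitable $\Psi$, (23) and the continuity in Lemma 3 show that $H_\gamma\in\mathcal O_{\nu,n}$ for all small $\gamma$. Since $H_\gamma\to H_0$ and $\mathcal H_0$ is dense, each $\mathcal O_{\nu,n}$ is dense. Every $H$ in their intersection has the stated property.

*Claim 2.* Take $\lambda=1$, so that $\vartheta$ is a fixed multiple of $\gamma^\kappa$. Choose $\Psi_k\in C_c^\infty$ with $\Psi_k(0)=0$, $|\nabla\Psi_k|\le1$, and $\Psi_k\to x_1$ pointwise. We show that for $\Psi=\Psi_k$ with $k$ large,
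$$\liminf_{\gamma\to0}\gamma^{-\kappa}\big|\operatorname{mean}(\pi_\gamma^{H_\gamma})-\operatorname{mean}(\mu^{H_\gamma})\big|\ge2c,\tag{24}$$
where $c>0$ does not depend on $H_0$.

Suppose first that $\kappa=0$. By (23) and Lemma 7, the first coordinate of the difference of means converges as $\gamma\to0$. As $k\to\infty$, its limit tends to $\int_0^\vartheta\operatorname{Var}_{\nu_u}(x_1)\,du$, where $\nu_u\propto e^{ux_1}\mu_0$. Each variance is at least $e^{-2K}$ times its value for $H_0=0$. This gives (24).

Suppose now that $0<\kappa<\alpha/(2-\alpha)$, so that $r^\alpha\ll\vartheta\ll1$. Let $\bar\mu$ and $\Phi$ be associated with $H_\gamma$, and put $w_\gamma=(\pi_\gamma^{H_\gamma}-\bar\mu)/\vartheta$. By (18), $\int w_\gamma^2e^\Phi\le C$. We have $\Phi\ge c|x|-C$ everywhere, and $\Phi\ge L_0-C$ on balls that exhaust $\mathbb R^p$. Thus $(w_\gamma)$ is bounded in $L^2(e^{c|x|}dx)$, and each weak cluster point $w$ satisfies $w/\mu_0\in L^2(\mu_0)$ and $\int w=0$.

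By Lemmas 6 and 7, the laws $\bar\mu$, $\mu^{H_\gamma}$ and $\mu_0$ are within $o(\vartheta)$ of each other in $W_1$. Since $\mathcal A_{L_0}\varphi$ is Lipschitz, dividing the identity of Proposition 2 by $\vartheta$ gives in the limit
$$\int w\,\mathcal A_{L_0}\varphi=-\int\nabla\Psi\cdot\nabla\varphi\,\mu_0=\int\Psi\,\mathcal A_{L_0}\varphi\,\mu_0.$$
By (F.4), $w=(\Psi-\int\Psi\mu_0)\mu_0$. The first coordinate of the difference of means, divided by $\vartheta$, therefore tends to $\operatorname{Cov}_{\mu_0}(x_1,\Psi_k)$. As $k\to\infty$, this tends to $\operatorname{Var}_{\mu_0}(x_1)$, which is at least $e^{-2K}$ times its value for $H_0=0$. This proves (24).

Finally, $H\mapsto\mu^H$ is $W_1$-continuous on $\mathcal H$. As in Claim 1, (24) and Lemma 3 show that the sets
$$\big\{H\in\mathcal H\ :\ |\operatorname{mean}(\pi^H_\gamma)-\operatorname{mean}(\mu^H)|>c\gamma^\kappa\ \text{ for some }\gamma<1/n\big\}$$
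have dense interiors. Intersecting over $n$ concludes the proof. □
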